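# On Mixing Sampler Versions in KL-Regularized Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-Regularized Policy Optimization (KLPO) regresses each rollout toward an improvement of the checkpoint that generated it. A batch drawn from several checkpoints therefore has several incompatible targets, and the trainer fits a compromise. We ask what happens when these compromises become the next samplers. A compromise can be worse than every sampler in its batch, so the usual analysis through monotone improvement fails. We prove that with unlimited capacity and bounded lags, exact fitting nevertheless converges to the optimal value, for every regularization strength and every sequence of mixture weights. The guarantee has no elementary time bound. With $n$ wrong answers and one correct answer, the worst-case time is a tower of exponentials of height between $\log_2 n$ and $O(n)$, whereas unmixed batches with the same lag bound need $O(n\log n)$ steps. With shared parameters, convergence itself fails. A fixed lag distribution converges on all realizable log-linear problems if and only if it is a point mass. Every other lag distribution, at every regularization strength, takes some two-parameter problem from reward $1-\varepsilon$ to reward at most $\varepsilon$.

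## 1 Introduction

An asynchronous learner receives rollouts from checkpoints of different ages. KLPO (Zhang, 2026) handles them without importance weights. It anchors the KL regularizer at each rollout's own sampler and fits the resulting optimality condition by least squares. If a batch comes from one sampler, the exact fit is a step of policy mirror descent (PMD) from that sampler, and staleness only delays a well-understood iteration.

Mixed batches are different. Zhang (2026, Section 6.1) observes that distinct samplers have distinct targets, so even an unrestricted trainer must compromise, and leaves convergence analysis to future work. The compromise is not a convex combination of the targets, either in probabilities or in logits. It also feeds back into training, because it is published and generates later data. We ask whether this loop finds an optimal policy.

We study exact population fits, which separates the effect of mixing from sampling and optimization error. The results are these.

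- **A maximum principle** (Section 3). No token's probability can exceed its largest advantage-tilted probability among the samplers. No matching lower bound holds, and the reward can fall.
- **Global convergence** (Section 4.1). With unlimited capacity, bounded lags suffice. There is no condition on the step size or the weights, and ties and stochastic tools are allowed.
- **Tower-type worst-case time** (Section 4.2). Samplers that disagree only about wrong answers can repeatedly suppress the correct one. We prove lower and upper bounds of tower type.
- **Failure with shared parameters** (Section 5). Any variation in lag can cause permanent collapse, even when every target lies in the model class.

## 2 Background

A history $s$ consists of a prompt, the tokens generated so far, and any tool outputs. For a policy $\mu$, let $d^\mu(s)$ be the probability of visiting $s$, let $Q^\mu$ and $V^\mu$ be its values, and let $J(\mu)$ be its expected reward. Stars denote unregularized optimal values.

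**Assumption 1 (Finite Problem).** There are finitely many reachable histories. Tool outputs may be random. The reward $R\in[0,1]$ is paid at termination.

Fix $\beta>0$ and put $\eta=1/\beta$. The profiled token objective of KLPO for a sampler $\mu$ is

$$
\mathcal L^\mu(\pi)=\frac\beta2\sum_s d^\mu(s)\,\operatorname{Var}_{a\sim\mu(\cdot\mid s)}\Big[\eta Q^\mu(s,a)-\log\frac{\pi(a\mid s)}{\mu(a\mid s)}\Big].
$$

Both critic-free losses of Zhang (2026, Section 4) equal it up to terms independent of $\pi$. We study the iteration

$$
\pi_t=\operatorname*{arg\,min}_{\pi\in\Pi}\ \sum_{j=1}^m w_{t,j}\,\mathcal L^{\pi_{t-j}}(\pi),\qquad t\ge1. \tag{1}
$$

We call $j$ the *age* of the data. It is the lag plus one, so $m=1$ is synchronous training.

**Assumption 2 (Bounded Ages).** The bound $m$ is finite. Each $w_t$ is a probability vector, which may depend on the past. The initial versions $\pi_{1-m},\dots,\pi_0$ are positive.

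*Unlimited capacity* means that $\Pi$ contains all positive policies. In a *one-token problem* the response is a single action, and the token-level and profiled response-level objectives coincide. All our counterexamples are of this kind.

## 3 The Compromise between Versions

With unlimited capacity, Equation (1) separates across histories. At a history $s$, version $v$ supplies a distribution $q_v=\pi_v(\cdot\mid s)$, a signal $f_v=\eta Q^{\pi_v}(s,\cdot)$, and a weight $\omega_v=w_{t,t-v}\,d^{\pi_v}(s)$. Proofs for this section and the next are in Appendices A–C.

**Lemma 1 (Compromise and Maximum Principle).** *Let the $q_v$ be positive distributions on a finite set, and let the $\omega_v\ge0$ be not all zero. Put $\ell_v=f_v+\log(q_v/p)$. A unique positive distribution $p$, the compromise, minimizes $\sum_v\omega_v\operatorname{Var}_{q_v}(\ell_v)$. It is characterized by*

$$
\sum_v\omega_v\operatorname{Cov}_{q_v}(\mathbf 1_E,\ell_v)=0\quad\text{for every set }E. \tag{2}
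$$

*Equivalently, with $\lambda_v(a)=\omega_vq_v(a)/\sum_u\omega_uq_u(a)$,*

$$
\log p(a)=\sum_v\lambda_v(a)\big[\log q_v(a)+f_v(a)-\mathbb E_{q_v}f_v-\mathrm{KL}(q_v\|p)\big]. \tag{3}
$$

*In particular,*

$$
p(a)\le\max_v\ q_v(a)\,e^{f_v(a)-\mathbb E_{q_v}f_v}. \tag{4}
$$

Each token follows the versions that sample it most often. It is also charged their KL divergence from the fit, even when that divergence comes entirely from other tokens.

For example, take $n$ equally weighted samplers on a one-token problem with binary reward. Each puts mass $1/2$ on the correct answer, almost $1/2$ on a wrong answer of its own, and equal small masses on the other wrong answers. By symmetry, the KL terms in Equation (3) agree. As the small masses vanish, the compromise succeeds with probability $e^\eta/(e^\eta+n)$. For $n>e^\eta$, it is worse than every sampler.

## 4 Learning with Unlimited Capacity

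### 4.1 Global Convergence

**Theorem 2 (Convergence under Arbitrary Mixing).** *Suppose Assumptions 1 and 2 hold and capacity is unlimited. For every $\beta>0$ and every history $s$, $V^{\pi_t}(s)\to V^\star(s)$. Moreover, for every token $a$,*

$$
\limsup_{t\to\infty}\frac1t\log\pi_t(a\mid s)\le-\frac{V^\star(s)-Q^\star(s,a)}{\beta m}.
$$

Equation (4) eliminates a bad token only while better tokens retain some mass. The main task is to show that the KL charges cannot exhaust that mass. We take a smallest face of the simplex on which the iterates could accumulate. Near that face, we show that any loss of outside mass is paid for by a decrease in one bounded potential.

The next result shows that the oldest age belongs in the exponent and that the age bound cannot simply be dropped. Write $\sigma(z)=1/(1+e^{-z})$.

**Proposition 3 (Influence of Old Data).** *Take one prompt, two responses with rewards $1$ and $0$, and uniform initial versions.*

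1. *If $w_t=w$ is fixed, then $1-J(\pi_t)\ge ce^{-\chi t}$ for some $c>0$, where $\sum_jw_je^{\chi j}=e^\eta$. In particular, $\chi\le(\eta+\log(1/w_m))/m$.*
2. *Suppose every batch has age one, except that at times $t=4,9,16,\dots$ a share $1/t$ comes from $\pi_0$. Then $\liminf_tJ(\pi_t)=\sigma(\eta)=J(\pi_1)$.*

In the second case, a vanishing share of old data undoes all progress after the first step, infinitely often.

### 4.2 Worst-Case Time

Let $\mathcal P_n$ be the one-token problem with one prompt, one answer of reward $1$, and $n$ answers of reward $0$. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$.

**Theorem 4 (Tower-Type Time).** *Consider $\mathcal P_n$ with unlimited capacity and any $\beta>0$.*

1. *There is $c_\beta>0$ with the following property. For every $n=2^h\ge2$ and $m=4n$, there are initial versions with all probabilities at least $c_\beta/n$, and weights with at most two versions per batch, such that*
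$$
J(\pi_t)\le\tfrac12\quad\text{for all }t\le\beta\,(\operatorname{tow}(h)-1).
$$
2. *If all initial probabilities are at least $1/\operatorname{tow}(k)$, then for every $m$ and all weights,*
$$
J(\pi_t)\ge\tfrac12\quad\text{for all }t\ge m\beta\operatorname{tow}(k+4n)\log(2n).
$$

A batch from a single version multiplies that version's odds of success by $e^\eta$. With the initial versions and age bound of part 1, every unmixed schedule therefore reaches $1/2$ within $4n\lceil\beta\log(n/c_\beta)\rceil$ steps. The tower is caused by mixing.

The construction uses two samplers that favor different wrong answers. One gets little weight, so it lies far from the fit in KL. It still supplies much of the data on the rare correct answer, which is charged that KL. Repeating this in both directions suppresses the correct answer for exponentially many rounds before the disagreement wears off. Two such pairs can also suppress each other's answers. This creates an exponentially larger disagreement, on which the construction runs again.

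The lower bound uses distinct initial versions and very uneven weights. It limits any guarantee with the generality of Theorem 2 and does not describe a typical queue.

## 5 Learning with Shared Parameters

The next failure needs neither distinct initial versions nor adversarial weights. Call a one-token problem *realizable log-linear* if

$$
\pi_\theta(y\mid x)\propto\pi_0(y\mid x)\,e^{\theta^\top\phi(x,y)},\qquad R(x,y)=\theta_\star^\top\phi(x,y).
$$

The target of the sampler $\pi_\theta$ is then $\pi_{\theta+\eta\theta_\star}$, so each version's regression can be solved with zero loss.

**Theorem 5 (Only Constant Lag Is Always Safe).** *Fix $\beta>0$ and an age distribution $w_t=w$. Start all versions at $\pi_0$.*

1. *If $w$ is a point mass, then $J(\pi_t)\to J^\star$ on every realizable log-linear problem.*
2. *Otherwise, for every $\varepsilon\in(0,1)$ there is a realizable log-linear problem with two parameters, three prompts, and two responses such that*
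$$
J(\pi_0)\ge1-\varepsilon,\qquad \limsup_{t\to\infty}J(\pi_t)\le\varepsilon .
$$

The proof is in Appendix D. On a prompt that is being learned quickly, older samplers are less certain and so carry more weight in the regression. Prompts with different reward gaps therefore have different effective ages. This turns the parameter path away from $\theta_\star$, and a third prompt can lie on the wrong side of the new direction. The instance depends on $\beta$, $w$, and $\varepsilon$, and its features are ill-conditioned.

For one-token problems started from a single policy, there is a simple repair. Use ages $j\le t$, and regularize data of age $j$ with $\beta/j$. By induction, every target at step $t$ is proportional to $\pi_0e^{t\eta R}$. This policy is then the fit for all weights, provided the class contains it.

## 6 Related Work

**Log-ratio regression.** The objective, and the observation that versions have competing targets, are due to Zhang (2026). That work builds on BPO (Song et al., 2026) and score centering (Marek and Ryabinin, 2026). REBEL (Gao et al., 2024) has convergence guarantees with off-policy data. It anchors all data at the current iterate, so its regression has a single target.

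**Policy mirror descent.** Exact tabular PMD converges for every constant step size (Agarwal et al., 2021), with an asymptotic exponent set by the optimal advantage gap (Khodadadian et al., 2021; Müller and Cayci, 2024). These analyses rest on monotone improvement. Theorem 2 recovers that exponent at $m=1$ and covers mixtures for which improvement fails. Li et al. (2023) prove lower bounds for softmax policy gradient that are doubly exponential in the effective horizon. Theorem 4 has horizon one.

**Asynchrony.** Lan et al. (2024) and He et al. (2026) analyze gradient updates with delayed data, rather than fits to several anchors. Liu et al. (2026) study score centering with a penalty toward the sampler empirically. They also test a previously proposed penalty that decays with age, so that idea in Section 5 is not new. Tracking a maximum over a window of iterates is standard (Bertsekas and Tsitsiklis, 1989). Theorem 5 is in the spirit of the counterexample of Baird (1995), although no value function is bootstrapped here.

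**Weighted averages.** With zero signal, the compromise is a barycenter for the log-variance divergence (Richter et al., 2020) and a Fisher-weighted average of logits (Matena and Raffel, 2022). That matrix-weighted averages can leave the convex hull is classical (Chamberlain and Leamer, 1976). We know of no earlier analysis of Equation (1) with more than one version per batch.

## 7 Conclusion

Mixing sampler versions has effects that staleness alone does not. With unlimited capacity it preserves convergence, but it can turn a near-linear time bound into a tower. With shared parameters it can destroy convergence on realizable problems. Our results concern exact population fits, not a single optimizer step per batch. Three questions remain open: the exact height of the tower, the worst case when all weights are bounded below, and a repair for multi-token problems.

# Appendix

## A Proofs of the Maximum Principle and Convergence

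### A.1 The Compromise

*Proof of Lemma 1.* The loss is a quadratic in $\log p$. It is invariant under adding constants and strictly convex modulo constants, so it has one normalized minimizer. Differentiating in the direction $\mathbf 1_E$ gives Equation (2). For $E=\{a\}$ the covariance is $q_v(a)(\ell_v(a)-\mathbb E_{q_v}\ell_v)$, and $\mathbb E_{q_v}\ell_v=\mathbb E_{q_v}f_v+\mathrm{KL}(q_v\|p)$. This gives Equation (3). Dropping the nonnegative KL terms gives Equation (4). ∎

### A.2 Convergence at One History

We need one scalar inequality. For $0<c\le1/2$ and $\kappa=2/c$,

$$
\kappa y\log y\le y^\kappa-1\qquad\text{for all }y\ge c. \tag{5}
$$

With $y=e^{-s}$, it says that $g(s)=\kappa s-e^s+e^{-(\kappa-1)s}$ is nonnegative for $s\le\log(1/c)$. We have $g(0)=g'(0)=0$ and $g''(0)>0$, and $g''$ is decreasing. So $g$ is convex and nonnegative up to an inflection point, and concave afterward. Since $g(\log(1/c))\ge(2\log2-1)/c>0$, Equation (5) follows.

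**Lemma A.1 (One History).** *Let $(q_t)_{t>-m}$ be positive distributions on a finite set. For $t\ge1$, let $q_t$ be a compromise of $(q_v,f_v)_{t-m\le v<t}$ with arbitrary weights. If $f_t\to f$ exponentially fast, then $q_t(a)\to0$ exponentially fast for every $a\notin\arg\max f$.*

*Proof.* **Step 1: The lowest surviving level.** Applying Equation (4) to the maximum of $q_v(a)$ over $m$ consecutive versions shows that, for $\alpha>0$,

$$
\limsup_t\big(f_t(a)-\mathbb E_{q_t}f_t\big)\le-\alpha\quad\Longrightarrow\quad\limsup_t\tfrac1t\log q_t(a)\le-\alpha/m. \tag{6}
$$

Shift all signals by one constant so that $\min\{f(a):\limsup_tq_t(a)>0\}=0$. Put

$$
B=\{f<0\},\qquad Z=\{f=0\},\qquad U=\{f>0\}.
$$

Then $q_t(B)\to0$, so $\liminf_t\mathbb E_{q_t}f_t\ge0$. By Equation (6), $q_t(B)$ decays exponentially. It remains to show that $U$ is empty, so suppose it is not.

If $\liminf_tq_t(U)>0$, Equation (6) gives $q_t(Z)\to0$, which contradicts the choice of shift. Hence $\liminf_tq_t(Z^c)=0$.

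**Step 2: A minimal face.** Choose an inclusion-minimal $S\subseteq Z$ with $\liminf_tq_t(S^c)=0$. It is nonempty. By minimality and positivity, there is $c\in(0,1/2]$ such that

$$
q_t(S^c)+q_t(z)\ge2c\qquad\text{for all }t\text{ and all }z\in S. \tag{7}
$$

Put $W=S^c\setminus B$, which contains $U$, and fix $a\in S$. Define

$$
\kappa=\frac2c,\qquad L=2+\log\frac1c,\qquad\Lambda=e^{4L}c^{-\kappa},\qquad\delta=e^{-2(L+1)/c}.
$$

Note that $\delta\le e^{-12}c^4$. We will show that the potential

$$
Y_t=\log\frac1{q_t(W)}+\Lambda\,q_t(a)^\kappa
$$

is bounded. Since $W\subseteq S^c$, this contradicts the choice of $S$.

Choose an exponentially decaying sequence $\epsilon_t$ such that $\|f_v-f\|_\infty\le\epsilon_t$ and $q_v(B)\le\epsilon_t^2$ for $t-m\le v\le t$. Below, $C$ denotes constants independent of $t$.

**Step 3: One-step control.** We claim that if $t$ is large and $q_t(W)\le\delta$, then some $v\in[t-m,t-1]$ satisfies

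$$
Y_t\le Y_v+C\epsilon_t(1+Y_t). \tag{8}
$$

Write $p=q_t$ and $\epsilon=\epsilon_t$. Since $p(S^c)\le\delta+\epsilon^2\le c$, Equation (7) gives $p\ge c$ on $S$. Let

$$
E=W\cup\{b\in B:p(b)\le\epsilon\,p(W)\}.
$$

Because $f\ge0$ on $W$, a number $P=(1+C\epsilon)p(W)$ bounds $\sum_{z\in E}p(z)e^{-f_v(z)}$ for every $v$ in the window. Apply Equation (2) to $E$ and to $\{a\}$. Some $v$ in the window, with $q=q_v$ and $\ell=\ell_v$, must satisfy

$$
H:=\frac{\operatorname{Cov}_q(\mathbf 1_E,\ell)}P\le\Lambda\kappa\,p(a)^{\kappa-1}\operatorname{Cov}_q(\mathbf 1_{\{a\}},\ell). \tag{9}
$$

Put $x=q(E)/P$ and $\bar\ell=\mathbb E_q\ell$. We use four bounds, the first of which is the log-sum inequality:

$$
\begin{gathered}
\mathbb E_q[\ell\mid E]\ge\log x,\qquad \bar\ell\ge\mathrm{KL}(q\|p)-C\epsilon,\\
\ell\le L-1\ \text{ on }S,\qquad \ell\le\log\frac{\epsilon}{p(W)}\ \text{ on }B\setminus E.
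\end{gathered}\tag{10}
$$

First suppose $q(S^c)>c$. Then $q(W)\ge c/2$ and $x\ge c/(4p(W))$. Thus $\log x$ exceeds both upper bounds on $\ell$ in Equation (10). These cover $E^c$, so $H>0$. On the other hand, coarsening to $W$ and its complement gives

$$
\mathrm{KL}(q\|p)\ge\frac c2\log\frac1\delta-\log2>L.
$$

Hence $\bar\ell>\ell(a)$, and the right side of Equation (9) is negative. This is a contradiction.

Therefore $q(S^c)\le c$, so $q(a)\ge c$ and $q(E^c)\ge1/2$. Put $D=\Lambda(q(a)^\kappa-p(a)^\kappa)$, and note that $|D|\le\Lambda$. We have

$$
\operatorname{Cov}_q(\mathbf 1_{\{a\}},\ell)=q(a)\Big[\log\frac{q(a)}{p(a)}+f_v(a)-\bar\ell\Big].
$$

Apply Equation (5) with $y=q(a)/p(a)$. Since $\Lambda\kappa p(a)^{\kappa-1}q(a)\ge e^{4L}$ and $\bar\ell\ge-C\epsilon$, Equation (9) yields

$$
H+e^{4L}\max(\bar\ell,0)\le D+C\epsilon. \tag{11}
$$

Next put $\tau=\epsilon Y_t$. Equation (10) gives $\sum_{z\notin E}q(z)\ell(z)\le L-1+\tau$. Also,

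$$
H=x\big(\mathbb E_q[\ell\mid E]-\bar\ell\big)=x\Big(q(E^c)\,\mathbb E_q[\ell\mid E]-\sum_{z\notin E}q(z)\ell(z)\Big).
$$

There are three cases.

- If $\log x\le4L$, the first expression shows that the left side of Equation (11) is at least $x\log x\ge\log x$.
- If $\log x>4L$ and $\log x\ge4(L-1+\tau)$, the second expression gives $H\ge\frac14x\log x\ge\log x$.
- Otherwise $4L<\log x<4(L-1+\tau)$. Then $\tau>1$, so $\log x\le4L\tau\le D+(4L+\Lambda)\tau$.

In every case, $\log x\le D+C\epsilon(1+Y_t)$. Since $\log x\ge\log(q(W)/p(W))-C\epsilon$, this proves Equation (8).

**Step 4: Boundedness.** If $q_t(W)>\delta$, then $Y_t\le\log(1/\delta)+\Lambda$. So for all large $t$,

$$
(1-C\epsilon_t)(1+Y_t)\le1+\max\Big\{\log\frac1\delta+\Lambda,\ \max_{v<t}Y_v\Big\}.
$$

Because $\sum_t\epsilon_t<\infty$, the sequence $Y_t$ is bounded. This is the required contradiction. ∎

### A.3 All Histories

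*Proof of Theorem 2.* We show by backward induction that $V^{\pi_t}(s)\to V^\star(s)$ exponentially fast. Equality holds at terminal histories. If the claim holds at all successors of $s$, then $\eta Q^{\pi_t}(s,\cdot)\to\eta Q^\star(s,\cdot)$ exponentially fast. By Lemma A.1, the mass of suboptimal tokens at $s$ decays exponentially, which proves the claim at $s$. The advantages therefore converge to $Q^\star-V^\star$, and Equation (6) gives the stated exponent. ∎

## B Proof of the Tower Bounds

### B.1 Merging Two Versions

Let $u$ and $u'$ be positive vectors. Normalize them, and give them weights proportional to $\|u\|_1$ and $\omega\|u'\|_1$. Define

$$
d_z=\log\frac{u'_z}{u_z},\qquad\lambda_z=\frac{\omega u'_z}{u_z+\omega u'_z},\qquad\nu_z=u_z\lambda_z,\qquad\bar d=\frac{\sum_z\nu_zd_z}{\sum_z\nu_z}.
$$

With zero signal, the compromise is proportional to

$$
u_z\exp\big(\lambda_z(d_z-\bar d)\big). \tag{12}
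$$

Indeed, $u\lambda=\omega u'(1-\lambda)=\nu$. The centered residuals are therefore $-\lambda(d-\bar d)$ and $(1-\lambda)(d-\bar d)$, and Equation (2) holds. We call Equation (12) the *merge* of $u$ with $u'$. A common signal $\eta R$ multiplies the merge by $e^{\eta R}$.

Partition the answers into three sets $A,B,W$. If $u$ and $u'$ have the same conditional distribution on each set, the merge preserves those conditionals, and Equation (12) applies to the three total masses.

Write $[g,y]$ for the masses $(1,e^{-g},e^{-y})$, and call $y$ the *depth*. Its *mirror* is $(e^{-g},1,e^{-y})$. Merging $[g,y]$ with the mirror of $[g',y-D]$ gives $d=(-g',g,D)$ and

$$
\lambda_A=\frac{\omega e^{-g'}}{1+\omega e^{-g'}},\qquad\lambda_B=\frac\omega{e^{-g}+\omega},\qquad\lambda_W=\frac{\omega e^D}{1+\omega e^D}.
$$

The result is $[g^+,y^+]$, where

$$
\begin{aligned}
g^+&=g-\lambda_B(g-\bar d)-\lambda_A(g'+\bar d),\\
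y^+&=y+\lambda_W(\bar d-D)-\lambda_A(g'+\bar d).
\end{aligned}\tag{13}
$$

We use three moves. Asymptotic notation refers to $G\to\infty$ and is uniform over the stated ranges.

**Contract.** Take $g'=g>0$, $D=0$, and $\omega\in(0,1]$. Then $\nu_B\ge\nu_A$, so $0\le\bar d\le g$ and $y^+\ge y-2ge^{-g}\ge y-1$. As $\omega\to0$, $g^+\to g$, and at $\omega=1$ symmetry gives $g^+=0$. By continuity, every $g^+\in[0,g)$ is attained.

**Split.** Take $g'=g=4G$, $D=0$, $y\ge5G$, and $\omega=1/3$. Then $\lambda_W=1/4$ and $e^g(\nu_A,\nu_B,\nu_W)=(1/3,1,0)+O(e^{-G})$. Hence $\bar d=2G+o(1)$, and

$$
g^+=2G+o(1),\qquad y^+=y+G/2+o(1).
$$

**Pump.** Take a deep version $[g,y]$ and a shallow version $[g',y-D]$ satisfying

$$
|g-2G|\le1,\qquad g-1\le g'\le4G,\qquad G/3\le D\le G,\qquad y\ge5G. \tag{14}
$$

Merge the deep version with the mirror of the shallow one twice, using $\omega=3e^{-D}$ and $\omega=e^{-D}/3$. These give $\lambda_W=3/4$ and $\lambda_W=1/4$. In both cases $\lambda_B\ge1/2$, and each of $\lambda_A$, $\nu_A/\nu_B$, and $\nu_W/\nu_B$ is $O(e^{-G/3})$. Thus $g-\bar d=O(Ge^{-G/3})$, and Equation (13) gives

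$$
g^+=g+O(Ge^{-G/3}),\qquad y^+=y+\lambda_W(g-D)+O(Ge^{-G/3}).
$$

The two outputs are the new deep and shallow versions. Their depths differ by $(g-D)/2+o(1)$, which lies in $[G/3,G]$. For large $G$, their depths exceed $y$ by at least $2G/3$ and $G/5$, respectively.

### B.2 The Lower Bound

*Proof of Theorem 4, part 1.* Fix $G_0$ large in terms of $\eta$, and put $G_{i+1}=4e^{G_i/4}$. Then $G_i\ge4\operatorname{tow}(i)$.

Arrange the wrong answers as the leaves of a complete binary tree. A *block* of level $i$ is the leaf set of a subtree with $2^i$ leaves. Divide time into rounds of $2n$ steps, and fit each version only to versions from the previous round. All ages are then below $4n$. Unused steps repeat a fit from the same round.

We maintain the following invariant at the start of level $i$, after $k$ rounds. For each level-$i$ block $A$, the last round contains a version $q$ proportional to $1$ on $A$ and to $\rho e^{k\eta R}$ off $A$. The number $\rho$ is the same for all blocks, and

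$$
q(A^c)/q(A)\le e^{-6G_i}.
$$

At level $0$, take $\rho=e^{-6G_0}/n$ and fill the initial window by cycling through these $n$ versions. All their probabilities are at least $c_\beta/n$, where $c_\beta=e^{-6G_0}/2$.

To pass from level $i$ to level $i+1$, write $G=G_i$. For sibling blocks $A$ and $B$, let $W$ contain all other answers, including the correct one. Their two versions are $[g,y]$ and its mirror, with $g,y\ge6G$. Treat all sibling pairs identically, and accompany every fit by its mirror. This takes at most four fits per pair in each round, hence at most $2n$ in total.

Within a pair, every version of round $k$ has conditionals proportional to $e^{k\eta R}$ on $A$, $B$, and $W$. The reduction to three masses is therefore exact. The reward factor leaves $g$ unchanged and lowers all depths in a round by the same amount, which lies in $[0,\eta]$. Now run the following rounds.

1. Contract to $g=4G$. The depth is then at least $6G-1-\eta\ge5G$.
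2. Split, and also carry the unsplit version forward with a single-version batch. The split and unsplit versions satisfy Equation (14) as the deep and shallow versions, with $g=2G+o(1)$.
3. Pump for $N=\lceil e^{G/4}\rceil$ rounds. The total change in $g$ is $O(Ge^{-G/12})=o(1)$, so Equation (14) persists. After the reward factor, the deep version gains at least $G/2$ in depth per round, and each shallow output is at least as deep as the previous deep version. Both final depths are at least $NG/2+4G$.
4. Contract the deep version to $g=0$. The result is uniform on $A\cup B$ and has depth at least $NG/2\ge6G_{i+1}$.

This restores the invariant.

Every version constructed has depth at least $4G_0$, so its success probability is below $1/2$. Let $t_0$ be the time at which level $h$ is reached. The last two rounds fill the window of length $m$, and all their versions succeed with probability at most $e^{-6G_h}\le e^{-\operatorname{tow}(h)}$. For any later weights, Equation (4) gives

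$$
J(\pi_t)\le\exp\big(\eta(t-t_0)-\operatorname{tow}(h)\big).
$$

This is at most $1/e$ for $t_0\le t\le t_0+\beta(\operatorname{tow}(h)-1)$. ∎

### B.3 The Upper Bound

*Proof of Theorem 4, part 2.* Here $f_t=\eta R$ for all $t$. Step 3 of Lemma A.1 used only Equation (7) and the facts that $f=0$ on $S$ and $f\ge0$ on $W$. It therefore applies to any nonempty set $S$ of wrong answers satisfying Equation (7), with $B=\varnothing$ and $\epsilon_t=0$, at every $t\ge1$.

Regard $\delta$ and $\Lambda$ as functions of $c$. Let $c_0\le1/2$ be the smallest initial probability, and put $c_{i+1}=\frac12\delta(c_i)e^{-\Lambda(c_i)}$. We claim that $q_t(S^c)\ge2c_i$ for all $t$ and every set $S$ of $i$ wrong answers.

This is clear for $i=0$. If it holds for $i$, then every set of $i+1$ wrong answers satisfies Equation (7) with $c=c_i$. The initial versions have $Y_v\le\log(1/\delta)+\Lambda$, because $\delta\le c_0$. The bound persists: it is immediate when $q_t(S^c)>\delta$, and it follows from Equation (8) otherwise. Hence $q_t(S^c)\ge\delta e^{-\Lambda}=2c_{i+1}$.

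The formulas for $\delta$ and $\Lambda$ show that $1/c_{i+1}$ is at most the fourfold exponential of $1/c_i$. Taking $i=n$ gives $J(\pi_t)\ge J_{\min}:=1/\operatorname{tow}(k+4n)$ for all $t$. By Equation (4), each wrong answer then has probability at most $e^{-\eta J_{\min}t/m}$. Summing over the $n$ wrong answers proves the bound. ∎

## C Two-Response Problems

Let $F(z)=\sigma(z)\sigma(-z)$. We use the bounds $e^{-|z|}/4\le F(z)\le e^{-|z|}$ and $|(\log F)'|\le1$.

Consider a prompt with two responses and reward gap $\Delta$. Up to the factor $\beta/2$, a sampler with logit $z_v$ contributes the loss $F(z_v)(z-z_v-\eta\Delta)^2$. For a fixed age distribution $w$ and uniform initial versions, $u=z/\Delta$ therefore follows

$$
u_t=\eta+\xi_t+\sum_jP_{t,j}u_{t-j},\qquad P_{t,j}=\frac{w_jF(\Delta u_{t-j})}{\sum_iw_iF(\Delta u_{t-i})}, \tag{15}
$$

with $u_t=0$ for $t\le0$ and $\xi_t=0$. We allow perturbations $\xi_t$ for later use. Let $\bar m=\sum_jjw_j$.

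**Lemma C.1 (Speed Depends on the Gap).** *The following hold for all $t\ge0$, uniformly over perturbations with $\sum_t|\xi_t|\le1$.*

1. *$\eta t/m-1\le u_t\le\eta t+1$.*
2. *If $\Delta=1$, then $u_t\le\chi t+C$, where $\sum_jw_je^{\chi j}=e^\eta$.*
3. *Suppose the support of $w$ has greatest common divisor one, and let $0<\iota<\min(\eta,1)$. For all sufficiently small $\Delta>0$, $u_t\ge(\eta-\iota)t/\bar m-1$.*

*Proof.* Part 1 follows by induction, with $\sum_{s\le t}|\xi_s|$ in place of $1$, because $P_t$ is a probability vector.

For part 2, the inequalities $u\le-\log F(u)$ and $\mathrm{KL}(P_t\|w)\ge0$ give

$$
\sum_jP_{t,j}u_{t-j}\le-\log\sum_jw_jF(u_{t-j}).
$$

Also $F(u)\ge\exp(-u-2e^{-u})$. By the definition of $\chi$, the quantity $M_t=e^{\chi t}F(u_t)$ therefore satisfies

$$
M_t\ge\exp\big(-|\xi_t|-2e^{-u_t}\big)\min_{1\le j\le m}M_{t-j}.
$$

The exponents are summable by part 1. So $M_t$ is bounded below by a positive constant, and so is $e^{\chi t-u_t}\ge M_t$.

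For part 3, put $r_t=u_t-\sum_jw_ju_{t-j}$. The only zero of $1-\sum_jw_j\zeta^j$ in the closed unit disk is a simple zero at $1$. Hence the Taylor coefficients of $(1-\zeta)/(1-\sum_jw_j\zeta^j)$ have a finite absolute sum $\Gamma$. Taking generating functions gives

$$
|u_t-u_{t-1}|\le\Gamma\max_{1\le s\le t}|r_s|.
$$

Let $K=m\Gamma(\eta+2)$, and take $\Delta$ so small that $K(e^{\Delta K}-1)\le\iota$. Suppose $|r_s|\le\eta+2$ for all $s<t$. Then $u_{t-1},\dots,u_{t-m}$ differ by at most $K$, so $|P_{t,j}-w_j|\le w_j(e^{\Delta K}-1)$. Consequently,

$$
|r_t-\eta-\xi_t|=\Big|\sum_j(P_{t,j}-w_j)(u_{t-j}-u_{t-1})\Big|\le\iota .
$$

This gives $|r_t|\le\eta+2$ and closes the induction. Therefore $u_t\ge\eta-\iota-|\xi_t|+\sum_jw_ju_{t-j}$ for all $t\ge1$. A second induction gives $u_t\ge(\eta-\iota)t/\bar m-\sum_{s\le t}|\xi_s|$. ∎

*Proof of Proposition 3.* Part 1 follows from Lemma C.1(2), the identity $1-J(\pi_t)=\sigma(-u_t)$, and the inequality $w_me^{\chi m}\le e^\eta$.

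For part 2, every logit from time one onward is at least $\eta$. Just before time $t=i^2$, the logit $z$ is therefore at least $(2i-1)\eta$. Version $0$ has logit $0$ and regression weight $1/(4t)$. The new logit thus lies in $[\eta,\ \eta+4tze^{-z}]$, and the upper endpoint tends to $\eta$ as $i\to\infty$. ∎

## D Proof of Failure with Shared Parameters

*Proof of Theorem 5.* If $w$ is a point mass at $j$, then $\pi_t\propto\pi_0e^{\lceil t/j\rceil\eta R}$, which proves part 1.

For part 2, we may assume that the support of $w$ has greatest common divisor one. Indeed, if the divisor is $k$, the iterate at time $t$ equals the iterate at time $\lceil t/k\rceil$ for the distribution $(w_{kj})_j$.

Since $w$ is not a point mass, strict Jensen gives $\chi<\eta/\bar m$. Choose $\iota$ small enough that

$$
2\gamma:=(\eta-\iota)/\bar m-\chi>0,
$$

and choose $\Delta\in(0,1]$ as in Lemma C.1(3).

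**The instance.** Let $\theta_\star=(1,1)$. At every prompt, the bad response has feature zero and reward zero. The good responses are as follows, with $b\in(0,1)$ and $N\ge1$ to be chosen.

| Prompt | Probability | Feature | Reward | Logit under $\pi_\theta$ |
|---|---|---|---|---|
| 1 | $\varepsilon/4$ | $(1,0)$ | $1$ | $\theta_1$ |
| 2 | $\varepsilon/4$ | $(0,\Delta)$ | $\Delta$ | $\Delta\theta_2$ |
| 3 | $1-\varepsilon/2$ | $(N+1,-N)$ | $1$ | $\theta_1+N(b+\theta_1-\theta_2)$ |

Given the past iterates, let $\hat\theta_t$ minimize the loss of prompts 1 and 2 alone, and put $\xi_t=\theta_t-\hat\theta_t$. The two coordinates of $\theta_t$ then follow Equation (15), with gaps $1$ and $\Delta$. These recursions depend on $b$ and $N$ only through $\xi$.

Put $g_t=\theta_{t,2}-\theta_{t,1}$. Whenever $\sum_t\|\xi_t\|\le1$, Lemma C.1 gives

$$
g_t\ge2\gamma t-C,\qquad\|\theta_t\|_\infty\le\eta t+1\qquad(t\ge0). \tag{16}
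$$

Here and below, constants do not depend on $t$ or $N$.

**Choosing $b$.** Choose $b\in(0,1)$ different from every value of $g_t$ in the unperturbed recursion. There are then $\rho\in(0,1]$ and $\gamma'>0$ such that

$$
\sum_t\|\xi_t\|\le\rho\quad\Longrightarrow\quad|b-g_v|\ge\gamma'(v+m)\ \text{ for all }v>-m. \tag{17}
$$

For large $v$, this follows from Equation (16). For the finitely many remaining $v$, it follows from continuity in $\xi$.

**Prompt 3 has negligible influence.** Suppose $\sum_{s<t}\|\xi_s\|\le\rho$. Applying Equations (16) and (17) with all later perturbations set to zero shows that their bounds hold for every version before time $t$.

The loss of prompts 1 and 2 is a quadratic with curvature at least $e^{-\eta t}/C$. Its value at $\theta_t$ therefore exceeds its minimum by at least $e^{-\eta t}\|\xi_t\|^2/C$. Since $\theta_t$ minimizes the total loss, this excess is at most the loss of prompt 3 at $\hat\theta_t$.

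At prompt 3, every version in the window has a logit of absolute value at least $N\gamma't-\eta t-1$. The corresponding residual at $\hat\theta_t$ is at most $CNt$ in absolute value. The loss of prompt 3 at $\hat\theta_t$ is therefore at most $CN^2t^2e^{(\eta-N\gamma')t}$, and

$$
\|\xi_t\|\le CNt\,e^{(\eta-N\gamma'/2)t}.
$$

The sum of the right side over $t\ge1$ tends to zero as $N\to\infty$. For large $N$, induction on $t$ gives $\sum_t\|\xi_t\|\le\rho$.

**The reward.** Equation (16) now holds at all times. The logit at prompt 3 is at most $\eta t+1+N(b+C-2\gamma t)$, which tends to $-\infty$ once $2N\gamma>\eta$. Hence $\limsup_tJ(\pi_t)\le\varepsilon/2$. Finally, for large $N$,

$$
J(\pi_0)\ge(1-\varepsilon/2)\,\sigma(Nb)\ge1-\varepsilon.\qquad∎
$$
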